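Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Optimal Confidence Balls for Spectral Projectors When the Dimension Exceeds the Sample Size

**Abstract**—Given $n$ independent identically distributed centered vectors in $\mathbb R^p$, $p\ge n$, we seek a Frobenius confidence ball for the spectral projector of the covariance matrix $\Sigma$ on a given interval. A bound on $\|\Sigma\|$ and the number of eigenvalues in the interval are known. Nothing is assumed about the eigenvectors. Around any pilot estimate independent of the sample, we construct a ball with finite-sample coverage under a fourth moment condition. For regular spectra, its squared radius is at most of the order of the squared pilot error plus $\sqrt p/n$, so it can shrink for all $p=o(n^2)$. The main result is a converse for Gaussian data and $p\ge n^\gamma$, $\gamma>1$. At every well-conditioned $\Sigma$, on average over the rotations fixing the pilot, the smallest possible radius is determined by a finite moment problem, up to a constant factor in its tolerances. For the leading eigenvector and a consistent pilot, we find the exact asymptotic radius away from a sequence of critical scales. It is given by the Davis–Kahan bound and by its refinements through Gauss–Radau and Gauss–Lobatto quadrature.

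---

Let $X,X_1,\dots,X_n$ be independent identically distributed vectors in $\mathbb R^p$ with $\mathbb EX=0$ and $\Sigma\overset{\rm def}{=}\mathbb EXX^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the Frobenius norm. The problem is to find a small ball, in the Frobenius norm, that contains a spectral projector $P$ of $\Sigma$ with a prescribed probability.

Naumov, Spokoiny, and Ulyanov [1, 2] centered the ball at the sample projector and chose its radius by a weighted bootstrap, in place of the normal approximation of [3]. Extensions to non-Gaussian data and to testing were given in [4, 5], and linear functionals of eigenvectors were treated in [6]. These results need an effective or relative rank that is small compared with $n$. Spiked models with supercritical eigenvalues were studied in [7].

The case of a dimension much larger than $n$ is singled out in [1] as a source of difficulty. If the eigenvalues are of order one and $p/n\to\infty$, the results above do not apply, and the sample projector is inconsistent [8]. Other estimates can still be accurate, for example when the eigenvectors are sparse [9]. However, their error bounds, like the confidence intervals of [10], rely on the assumed structure.

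In this paper, we determine how well the accuracy of an arbitrary estimate can be certified without such an assumption. Under the conditions stated below,

(i) confidence balls of vanishing radius exist around consistent estimates if $p=o(n^2)$, and not beyond this range;

(ii) their optimal radius is governed by finitely many moments of $\Sigma$;

(iii) for the leading eigenvector, the ratio of the optimal radius to the true error passes through an infinite sequence of phase transitions, with explicit values between them.

Several ingredients have predecessors. Estimating the loss of a pilot on fresh data, and bounding radii from below by testing, are standard in adaptive inference [11, 12]. Kong and Valiant [13, 14] estimated spectral moments for $p\gg n$ and combined them with polynomial approximation. Our moment estimates are a variant of theirs, while their lower bounds concern the worst case over $\Sigma$. Error bounds based on residuals and quadrature are classical in numerical linear algebra [15, 16]. A different sequence of transitions for Wishart matrices appears in [17]. The main new step is Proposition 1, which yields a lower bound at each individual spectrum.

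Fix integers $m\ge1$ and $K\ge2$, a number $\Lambda$, and an interval $\mathcal J=(b,b')$ with $0<b<b'\le\infty$. Let $\mathcal S$ be the class of covariance matrices with $\|\Sigma\|\le\Lambda$ and exactly $m$ eigenvalues in $\mathcal J$, counted with multiplicity. Let $P=P(\Sigma)$ be the corresponding projector. Throughout, $p\ge n\ge m+(K+1)m^2$.

The pilot is $Q=VV^\top$, where $V\in\mathbb R^{p\times m}$ has orthonormal columns. It is nonrandom, or it is independent of the sample and we condition on it. Put
$$
\ell(\Sigma)\overset{\rm def}{=}\|P-Q\|_2^2=2\operatorname{Tr}(I-V^\top PV),\qquad
M_k(\Sigma)\overset{\rm def}{=}V^\top\Sigma^kV,\qquad
\varepsilon_k\overset{\rm def}{=}\frac{p^{(k-1)/2}}{n^{k/2}} .
$$
The numbers $\varepsilon_k$ are nondecreasing in $k$, and $\varepsilon_2=\sqrt p/n$. For $\eta>0$, define
$$
\rho_\eta^2(\Sigma)\overset{\rm def}{=}\sup\big\{\ell(\Sigma'):\ \Sigma'\in\mathcal S,\ \|M_k(\Sigma')-M_k(\Sigma)\|_2\le\eta\varepsilon_k,\ 1\le k\le K\big\}. \tag{1}
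$$

To construct the ball, assume that, for a known $L$,
$$
\mathbb E\langle X,u\rangle^4\le L\langle\Sigma u,u\rangle^2,\qquad u\in\mathbb R^p. \tag{2}
$$
For Gaussian data, $L=3$. Let $\hat\Sigma_1,\dots,\hat\Sigma_K$ be the averages of $X_iX_i^\top$ over $K$ disjoint blocks of size $n'=\lfloor n/K\rfloor$. Set
$$
\hat M_k=V^\top\hat\Sigma_1\cdots\hat\Sigma_kV,\qquad
t_k^2=\frac{m^2K^2L\Lambda^{2k}}{\alpha n'}\Big(1+\frac{Lp}{n'}\Big)^{k-1},
$$
$$
\hat\rho^2\overset{\rm def}{=}\sup\big\{\ell(\Sigma'):\ \Sigma'\in\mathcal S,\ \|M_k(\Sigma')-\hat M_k\|_2\le t_k,\ 1\le k\le K\big\},
$$
where $\sup\varnothing=0$. By Lemma 1 below, this optimization reduces to a number of variables that depends only on $m$ and $K$.

**Theorem 1.** *Let $\Sigma\in\mathcal S$, let (2) hold, and let $0<\alpha<1$. Then $\mathbb P(\|P-Q\|_2\le\hat\rho)\ge1-\alpha$. Moreover, there is $H=H(m,K,\Lambda,L,\alpha)$ such that*
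$$
\mathbb P\big(\hat\rho\le\rho_{uH}(\Sigma)\big)\ge1-\alpha/u^2\qquad\text{for all }u\ge1 .
$$

Now consider any ball whose center $\tilde P$ and radius $\tilde\rho$ are functions of the sample and of $V$. Call it *honest* if it contains $P$ with probability at least $1-\alpha$ for every Gaussian law with $\Sigma\in\mathcal S$.

Let $\bar{\mathbb P}_\Sigma$ be the law of a Gaussian sample with covariance $O\Sigma O^\top$, averaged over the Haar measure on the orthogonal matrices with $OV=V$. The averaging prevents a procedure from simply guessing the eigenvectors. Both $\ell$ and $\rho_\eta$ are constant on this orbit. A radius that is invariant under these rotations, such as $\hat\rho$, has the same law under $\bar{\mathbb P}_\Sigma$ as under $\Sigma$ itself. Put $\psi(x)=\max(x-x^2/4,\ x/2)$. Our main result follows.

**Theorem 2.** *Let $p\ge n^{K/(K-1)}$, $\Sigma\in\mathcal S$, and $\Sigma\succeq gI$ with $g>0$. For every honest ball and every $\eta>0$,*
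$$
\bar{\mathbb P}_\Sigma\Big(\tilde\rho^2\ge\big(1-\sqrt{n/p}\,\big)\,\psi\big(\rho_\eta^2(\Sigma)\big)\Big)\ge1-\alpha-C\big(\eta+\sqrt{n/p}\,\big),
$$
*where $C=C(m,K,\Lambda,g)$. If $\tilde P=Q$, the same bound holds for the event $\tilde\rho\ge\rho_\eta(\Sigma)$.*

Any range $p\ge n^\gamma$ with $\gamma>1$ is covered by a suitable $K$. It remains to evaluate (1).

Call $\Sigma\in\mathcal S$ *regular* if $\Sigma\succeq gI$ and its eigenvalues in $\mathcal J$ are at distance at least $g$ from $b$, $b'$, and $\Lambda$. In asymptotic statements, $p$, $\Sigma$, and $V$ depend on $n$, while $m,K,\Lambda,\mathcal J,g,\alpha$ are fixed.

For exact constants we consider the leading eigenvector. Thus $m=1$, $V=v$, and, after scaling, $\mathcal J=(1,\infty)$. Let $\mu=\|\Sigma\|$ and $h=\ell(\Sigma)/2$. The spectral measure of $\Sigma$ at $v$ has the form
$$
\nu=(1-h)\delta_\mu+h\sigma, \tag{3}
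$$
where $\sigma$ is a probability measure on $[0,1]$. For $k\ge2$, define
$$
\kappa_k\overset{\rm def}{=}\max\Big\{\sigma'([0,1]):\ \int(\mu-x)^2x^j\,d(\sigma'-\sigma)=0,\ \ 0\le j\le k-2\Big\},
$$
where $\sigma'$ runs over the nonnegative measures on $[0,1]$.

**Theorem 3.** *Let $\Sigma$ be regular, let $\eta>0$ be fixed, and write $\ell=\ell(\Sigma)$.*

(a) *We have $\rho_\eta^2\asymp\ell+\min(1,\sqrt p/n)$, with constants depending only on $m,K,\Lambda,g,\eta$.*

(b) *Let $m=1$, $\mathcal J=(1,\infty)$, and $2\le k\le K$. Assume that $\ell\to0$, $\varepsilon_k=o(\ell)$, and, if $k<K$, that $\ell=o(\varepsilon_{k+1})$. Then $\rho_\eta^2=(\kappa_k+o(1))\,\ell$.*

Letting $u\to\infty$ in Theorem 1 and $\eta\to0$ in Theorem 2, we obtain the exact radius.

**Corollary.** *Under the assumptions of Theorem 3(b), let the data be Gaussian and $p\ge n^{K/(K-1)}$. Then, for every $\delta>0$ and every sequence of honest balls,*
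$$
\mathbb P\big(\hat\rho^2\le(\kappa_k+\delta)\ell\big)\to1,\qquad
\liminf\,\bar{\mathbb P}_\Sigma\big(\tilde\rho^2\ge(\kappa_k-\delta)\ell\big)\ge1-\alpha .
$$

For example, let $p\asymp n^\gamma$ and $\ell\asymp n^{-\theta}$, where $1<\gamma<2$ and $0<\theta<1-\gamma/2$. Then
$$
k=\Big\lfloor\frac{\gamma-2\theta}{\gamma-1}\Big\rfloor ,
$$
provided that the fraction is not an integer. For $k=2$,
$$
\kappa_2\ell\sim\frac{2\|(I-Q)\Sigma v\|^2}{(\mu-1)^2}.
$$
This is the Davis–Kahan residual bound, which is therefore asymptotically optimal in that range, constant included.

In general, the Markov–Krein theorem [18, Ch. III] expresses $\kappa_k$ as a quadrature of $(\mu-x)^{-2}$ for the measure $(\mu-x)^2\sigma$. The rule is Gauss–Radau with a node at 1 for even $k$, and Gauss–Lobatto for odd $k$. The constants decrease to 1 as $k\to\infty$. If $\mu=2$ and all other eigenvalues equal $1/2$, then $\kappa_2=9/4$, $\kappa_3=45/32$, and $\kappa_4=1$.

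For a very accurate pilot, the optimal radius stays random in the limit and is attained by an explicit formula. Let $m=1$, $y_i=\langle X_i,v\rangle$, $Z_i=(I-Q)X_i$, and $\hat a=n^{-1}\sum_iy_i^2$. Following the construction of [19], put
$$
\hat U=\frac1{n(n-1)}\sum_{i\ne j}y_iy_j\langle Z_i,Z_j\rangle,\qquad
\hat\tau^2=\frac{2\hat a^2}{n^3(n-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle^2 .
$$
Let $\Phi$ be the standard normal distribution function, $\Phi(z_\alpha)=1-\alpha$, and $e_n=\sqrt{\varepsilon_1\varepsilon_2}$. Define
$$
\check\rho^2\overset{\rm def}{=}\frac{2(\hat U+z_\alpha\hat\tau+e_n)_+}{(\hat a-1-e_n)_+^2},
$$
with $\check\rho=\infty$ if the denominator vanishes. A sequence of balls is *asymptotically honest* if its infimal Gaussian coverage over $\mathcal S$ is at least $1-\alpha-o(1)$.

**Theorem 4.** *Let the data be Gaussian, $m=1$, $\mathcal J=(1,\infty)$, $\alpha\le1/2$, and $n^\gamma\le p=o(n^2)$ for some $\gamma>1$. The ball with center $Q$ and radius $\check\rho$ is asymptotically honest. Let, in addition, $\Sigma$ be regular, $\ell(\Sigma)=o(\sqrt p/n)$, and*
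$$
w_n=\frac{2\mu\sqrt{2\operatorname{Tr}\Sigma^2}}{n(\mu-1)^2}.
$$
*Then, for all $x>0$ and every asymptotically honest sequence of balls,*
$$
\lim\mathbb P(\check\rho^2\ge xw_n)=\Phi(z_\alpha-x)\le\liminf\,\bar{\mathbb P}_\Sigma(\tilde\rho^2\ge xw_n).
$$

As an application, let $\Sigma=\lambda I+(\mu-\lambda)uu^\top$ be regular, where $u$ has $s$ nonzero coordinates and $s\ln p=o(\sqrt p)$. The estimate of [9], computed from a suitable $o(n)$ observations that are set aside, has squared error $o_{\mathbb P}(\sqrt p/n)$ and can serve as the pilot. In the lower bound we may take $v=u$, and then the orbit is a single point. Hence, at every such sparse matrix, $\check\rho$ is asymptotically stochastically smallest among all asymptotically honest balls, however they use the data.

We turn to the proofs. Constants in $\lesssim$ depend only on the fixed parameters.

**Lemma 1.** *Let $(\Sigma,V)$ be a pair of any finite dimension such that $0\preceq\Sigma\preceq\Lambda I$ and $\Sigma$ has exactly $m$ eigenvalues in $\mathcal J$. There is such a pair of dimension $m+d$, $d=(K+1)m^2$, with the same $M_1,\dots,M_K$ and the same $\ell$.*

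**Proof.** Let $\lambda_i,u_i$ be the eigenpairs and $q_i=V^\top u_i$. Then $M_k=\sum_i\lambda_i^kq_iq_i^\top$. Keep the $m$ terms with $\lambda_i\in\mathcal J$. By Carathéodory's theorem for cones, the sum of the other vectors $(\lambda_i^kq_iq_i^\top)_{k=0}^K$ is a nonnegative combination of at most $d$ of them. Absorb the coefficients into $q_i$.

Take the diagonal matrix of the retained eigenvalues and the matrix with rows $q_i^\top$, both padded with zeros. The latter has orthonormal columns because $M_0=I$. The matrix $V^\top PV$ is unchanged. ∎

After further padding and a rotation, any such pair becomes $(\Sigma',V)$ with $\Sigma'\in\mathcal S$. We may therefore use matrices of any dimension in (1).

**Proof of Theorem 1.** By (2), for fixed $x$ and $y$,
$$
\mathbb E\langle(\hat\Sigma_i-\Sigma)y,x\rangle^2\le\frac{L\Lambda^2}{n'}\|x\|^2\|y\|^2,\qquad
\mathbb E\|\hat\Sigma_iy\|^2\le\Lambda^2\Big(1+\frac{Lp}{n'}\Big)\|y\|^2 .
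$$
In the identity
$$
\hat M_k-M_k=\sum_{i=1}^kV^\top\Sigma^{i-1}(\hat\Sigma_i-\Sigma)\hat\Sigma_{i+1}\cdots\hat\Sigma_kV,
$$
the $i$th term is centered given the later blocks. The terms are thus orthogonal, and $\mathbb E\|\hat M_k-M_k\|_2^2\le\alpha t_k^2/K$. With probability at least $1-\alpha/u^2$, we have $\|\hat M_k-M_k\|_2\le ut_k$ for all $k\le K$.

For $u=1$, this makes $\Sigma$ feasible in the definition of $\hat\rho$, which gives the coverage. For any $u\ge1$, every feasible $\Sigma'$ satisfies $\|M_k(\Sigma')-M_k(\Sigma)\|_2\le2ut_k$ on this event. Finally, $p\ge n$ and $n'\ge n/(2K)$ imply $2t_k\le H\varepsilon_k$. ∎

The converse rests on the smoothness of the law of a Gram matrix. Let $\mathbb S$ be the Euclidean space of symmetric $n\times n$ matrices. For a function $\varphi$ on $\mathbb S$, let $\nabla^{\otimes j}\varphi\in\mathbb S^{\otimes j}$ be its $j$th derivative. Tensors carry the Hilbert–Schmidt norm.

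**Lemma 2.** *Let $Z=Z_0+\Xi S^{1/2}$, where $\Xi$ is a standard Gaussian $n\times N$ matrix, $p/2\le N\le p$, $gI\preceq S\preceq\Lambda I$, and $Z_0$ is nonrandom of rank at most $m$. Let $p/n$ exceed a sufficiently large constant. Let $\varphi\in C_c^\infty(\mathbb S)$, $|\varphi|\le1$, $j\le K$, and let $\Theta\in\mathbb S^{\otimes j}$ be an affine function of $\Xi$. Then*
$$
\big|\mathbb E\langle\nabla^{\otimes j}\varphi(ZZ^\top),\Theta\rangle\big|\lesssim p^{-j/2}\big(\mathbb E\|\Theta\|_2^2\big)^{1/2}.
$$

**Proof.** We use two known facts. First, let $D$ be the gradient in $\Xi$ and $D^*$ its adjoint for the Gaussian measure. Let $\|\cdot\|_{i,q}$ be the Gaussian Sobolev norm with $i$ derivatives in $L^q$. For Hilbert space valued fields and $1<q<\infty$, Meyer's inequalities give
$$
\|D^*f\|_{i,q}\le C_{i,q}\|f\|_{i+1,q}, \tag{4}
$$
with constants independent of all dimensions [20, Section 1.5].

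Second, the least singular value $s$ of a standard Gaussian $n\times N'$ matrix with $N'\ge n+4$ satisfies [21, Proposition 10.4]
$$
\mathbb P\Big(s^{-1}\ge\frac{e\sqrt{N'}}{N'-n+1}\,t\Big)\le t^{-(N'-n+1)},\qquad t\ge1 .
$$
Restricting $Z$ to an $(N-m)$-dimensional subspace of $\ker Z_0$, we see that its least singular value $s_Z$ obeys
$$
\mathbb Es_Z^{-q}\lesssim p^{-q/2} \tag{5}
$$
for each fixed $q$, once $p/n$ is large enough.

Put $G=ZZ^\top$, $Z^+=G^{-1}Z$, and $\Pi=Z^\top Z^+$. For $E\in\mathbb S$, define $\mathcal U(E)=\frac12EZ^+S^{-1/2}$. The derivative of $G$ with respect to $\Xi$ in the direction $\mathcal U(E)$ equals $E$. Let $\mathcal U$ act on the last factor of a tensor, and set
$$
\Theta_j=\Theta,\qquad\Theta_{i-1}=D^*(\mathcal U\Theta_i).
$$
Integrating by parts $j$ times gives
$$
\mathbb E\langle\nabla^{\otimes j}\varphi(G),\Theta\rangle=\mathbb E\varphi(G)\Theta_0 . \tag{6}
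$$
The estimates that follow justify this identity.

The derivatives with respect to $Z$ in a direction $W$ are
$$
\begin{aligned}
dG^{-1}&=-G^{-1}W(Z^+)^\top-Z^+W^\top G^{-1},\\
dZ^+&=G^{-1}W(I-\Pi)-Z^+W^\top Z^+,\\
d\Pi&=(I-\Pi)W^\top Z^++(Z^+)^\top W(I-\Pi).
\end{aligned}
$$
The norms of $G^{-1}$, $Z^+$, and $\Pi$ are $s_Z^{-2}$, $s_Z^{-1}$, and 1. By induction, the linear map $D^i\mathcal U[W_1,\dots,W_i]$ has norm $\lesssim s_Z^{-i-1}\prod_l\|W_l\|$.

The squared Hilbert–Schmidt norm of a multilinear map is the mean square of its value at independent standard Gaussian arguments. For such arguments, $\mathbb E\|W_l\|^2\lesssim p$. Hence, pointwise and for every tensor $\Theta'$,
$$
\|(D^i\mathcal U)\Theta'\|_2\lesssim p^{i/2}s_Z^{-i-1}\|\Theta'\|_2 .
$$
The Leibniz rule, Hölder's inequality, and (5) now give
$$
\|\mathcal U\Theta'\|_{i,q}\lesssim p^{-1/2}\|\Theta'\|_{i,2q}.
$$
The set where $G$ is singular is algebraic of codimension at least two, so it is removable for these Sobolev spaces. Combining the last bound with (4), we get
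$$
\|\Theta_0\|_{0,2}\lesssim p^{-1/2}\|\Theta_1\|_{1,4}\lesssim\dots\lesssim p^{-j/2}\|\Theta\|_{j,2^{j+1}} .
$$
For affine $\Theta$, the last norm is $\lesssim(\mathbb E\|\Theta\|_2^2)^{1/2}$ by the equivalence of Gaussian moments. It remains to use (6). ∎

From now on, $V$ consists of the first $m$ coordinate vectors. A covariance matrix with invertible $A=M_1$ can be written as
$$
\Sigma=\begin{pmatrix}A&A\beta^\top\\ \beta A&S+\beta A\beta^\top\end{pmatrix}. \tag{7}
$$
The Gaussian data matrix, with the observations as rows, is then $(Y,Z)$, where $Z=Y\beta^\top+\Xi S^{1/2}$ and $\Xi$ is independent of $Y$. If $gI\preceq\Sigma\preceq\Lambda I$, the same bounds hold for $S$.

**Proposition 1.** *Let $p\ge n^{K/(K-1)}$ and $gI\preceq\Sigma\preceq\Lambda I$. Let $\Sigma'$ be a covariance matrix of fixed size $m+d$ with $\|\Sigma'\|\le\Lambda$. Let $S_-$ be the diagonal matrix of the eigenvalues of $S$ with any $d$ of them deleted, and put $\Sigma''=\Sigma'\oplus S_-$. Then*
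$$
\operatorname{TV}(\bar{\mathbb P}_\Sigma,\bar{\mathbb P}_{\Sigma''})\lesssim\Delta+\sqrt{n/p},\qquad
\Delta\overset{\rm def}{=}\sum_{k=1}^K\frac{\|M_k(\Sigma)-M_k(\Sigma')\|_2}{\varepsilon_k}.
$$

**Proof.** We may assume that the right-hand side is small. Then $p/n$ is large and $A'=M_1(\Sigma')\succeq gI/2$. Define $\beta'$ and $S'$ by (7). The matrices $\beta,\beta',S'$ are bounded in norm. The assumption on $p$ gives $1/\varepsilon_{K+1}\le\sqrt{n/p}$.

After a Haar rotation of its rows, $Z$ has a conditional law that depends only on $ZZ^\top$. It thus suffices to compare the laws of $(Y,ZZ^\top)$. By Pinsker's inequality, the two laws of $Y$ are at distance $\lesssim\sqrt n\|A-A'\|_2\le\Delta$. We therefore fix $Y$, compare $\mathbb E\varphi(ZZ^\top)$ uniformly over $\varphi$ as in Lemma 2, and then average using $\mathbb E\|Y\|_2^2\lesssim n$.

*Step 1: moments.* Put $B_j=\beta^\top S^j\beta$, and define $B_j'$ similarly. Write
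$$
\Sigma=(0\oplus S)+\binom I\beta A\binom I\beta^{\!\top}
$$
and expand its powers. This shows that $M_{j+2}-AB_jA$ is a polynomial in $A,B_0,\dots,B_{j-1}$. So $B_j$ is a fixed polynomial in $A^{-1},M_1,\dots,M_{j+2}$, and
$$
\|B_j-B_j'\|_2\lesssim\varepsilon_{j+2}\Delta,\qquad0\le j\le K-2. \tag{8}
$$

*Step 2: contracted derivatives.* View $\nabla=(\nabla_{ab})$ as a symmetric matrix of commuting differential operators. Let $\varphi_j$ be its $j$th matrix power applied to $\varphi$:
$$
(\varphi_j)_{ab}=\sum_{a_1,\dots,a_{j-1}}\nabla_{aa_1}\nabla_{a_1a_2}\cdots\nabla_{a_{j-1}b}\,\varphi .
$$
The quantities $\operatorname{Tr}\varphi_j$ and $x^\top\varphi_jz$ are pairings of $\nabla^{\otimes j}\varphi$ with tensors of norm at most $n^{j/2}$ and $n^{(j-1)/2}\|x\|\|z\|$, respectively. For $x$ independent of $\Xi$ and $z$ affine in $\Xi$, Lemma 2 gives
$$
|\mathbb E\operatorname{Tr}\varphi_j|\lesssim(n/p)^{j/2},\qquad
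|\mathbb E\,x^\top\varphi_jz|\lesssim\frac{(\mathbb E\|x\|^2\|z\|^2)^{1/2}}{n\,\varepsilon_{j+1}}. \tag{9}
$$
Here and below, $\varphi_j$ is evaluated at the Gram matrix. Additional columns independent of $\Xi$ are allowed: after conditioning on them, they only shift the argument of $\varphi$.

*Step 3: adding or deleting a centered column.* Let $\xi\sim\mathcal N(0,I_n)$ be independent of $G$, and let $0\le t\le\Lambda$. Gaussian integration by parts, with derivatives evaluated at $G+t\xi\xi^\top$, gives
$$
\mathbb E\xi^\top\varphi_j\xi=\mathbb E\operatorname{Tr}\varphi_j+2t\,\mathbb E\xi^\top\varphi_{j+1}\xi .
$$
Hence
$$
\frac d{dt}\mathbb E\varphi(G+t\xi\xi^\top)=\sum_{j=1}^{K-1}(2t)^{j-1}\mathbb E\operatorname{Tr}\varphi_j+(2t)^{K-1}\mathbb E\xi^\top\varphi_K\xi .
$$
By (9), this is $O(\sqrt{n/p}+1/\varepsilon_{K+1})$. Adding or deleting one such column therefore costs $O(\sqrt{n/p})$.

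*Step 4: moving the signal.* By Step 3, we may append $d$ centered columns with row covariance $S'$. Put $\bar S=S\oplus S'$, and let $\bar\Xi$ be the enlarged Gaussian matrix. Consider
$$
Z_t=Y\beta_t^\top+\bar\Xi\bar S^{1/2},\qquad\beta_t=\binom{\beta\cos t}{\beta'\sin t},\qquad0\le t\le\pi/2 .
$$
For fixed vectors $x$ and $q$, integration by parts yields
$$
\mathbb E\,x^\top\varphi_jZ_tq=\mathbb E\,x^\top\varphi_jY\beta_t^\top q+2\,\mathbb E\,x^\top\varphi_{j+1}Z_t\bar Sq .
$$
Also,
$$
\beta_t^\top\bar S^j\dot\beta_t=(B_j'-B_j)\sin t\cos t .
$$
The derivative of $\mathbb E\varphi(Z_tZ_t^\top)$ is $2\,\mathbb E\operatorname{Tr}(Y^\top\varphi_1Z_t\dot\beta_t)$. After $K-1$ integrations by parts it becomes
$$
\sin t\cos t\sum_{j=1}^{K-1}2^j\,\mathbb E\operatorname{Tr}\big(Y^\top\varphi_jY(B'_{j-1}-B_{j-1})\big)
+2^K\,\mathbb E\operatorname{Tr}\big(Y^\top\varphi_KZ_t\bar S^{K-1}\dot\beta_t\big).
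$$
By (8) and (9), its absolute value is
$$
\lesssim\big(1+\|Y\|_2^2/n\big)\big(\Delta+1/\varepsilon_{K+1}\big).
$$

At $t=\pi/2$, the first $p-m$ columns are centered. Diagonalize $S$ and delete the chosen $d$ columns by Step 3. The remaining matrix has the conditional law of $Z$ under $\Sigma''$, up to the order of the columns. ∎

The next lemma shows that moving the center away from $Q$ helps very little.

**Lemma 3.** *Let $\Sigma''\in\mathcal S$ be as in Proposition 1. Every honest ball satisfies*
$$
\bar{\mathbb P}_{\Sigma''}\Big(\tilde\rho^2\ge\big(1-\sqrt{n/p}\,\big)\psi\big(\ell(\Sigma'')\big)\Big)\ge1-\alpha-C\sqrt{n/p}.
$$

**Proof.** We may assume that $p/n$ is large and that $\tilde P$ is symmetric. Write $\ell=\ell(\Sigma'')$. Let $\binom{U_1}{U_2}$ be an orthonormal basis of the range of $P(\Sigma'')$, where $U_1$ has $m$ rows. Then $\|U_2\|_2^2=\ell/2$. The data are $(Y,ZO^\top)$, where $O$ is a Haar rotation of $\mathbb R^{p-m}$, and the target $P_O$ has the basis $\binom{U_1}{OU_2}$.

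Let $\Pi$ project onto the row space of $ZO^\top$. Since $\|\Pi OU_2\|_2\le\|ZU_2\|_2/s_Z$, bound (5) gives $\mathbb E\|\Pi OU_2\|_2^2\lesssim\ell n/p$. Given the data, the law of $(I-\Pi)OU_2$ is invariant under the rotations of a space of dimension $p-m-n$. Therefore every data-dependent matrix $F$ with $\|F\|_2\le1$ satisfies
$$
\mathbb E\|FOU_2\|_2^2\lesssim\ell n/p. \tag{10}
$$

Let $E$ and $\tilde E$ be $P_O$ and $\tilde P$ with their upper left $m\times m$ blocks set to zero. With $N=U_1U_1^\top$,
$$
\|E\|_2^2=m-\operatorname{Tr}N^2=\ell-\operatorname{Tr}(I-N)^2\ge\psi(\ell)\ge\ell/2 .
$$
Put $F=\tilde E/\|\tilde E\|_2$, with $F=0$ if $\tilde E=0$. Then
$$
\|\tilde P-P_O\|_2^2\ge\|E\|_2^2-\langle F,E\rangle^2,\qquad
|\langle F,E\rangle|\le\sqrt m\,\big(2\|F_{12}OU_2\|_2+\|F_{22}OU_2\|_2\big).
$$
By (10) and Markov's inequality, $\langle F,E\rangle^2\le\sqrt{n/p}\,\|E\|_2^2$ outside an event of probability $O(\sqrt{n/p})$. Intersect this with the coverage event. ∎

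**Proof of Theorem 2.** Take any matrix feasible in (1), and reduce it by Lemma 1 to a matrix $\Sigma'$ of size $m+d$. Note that $d\ge2m$.

The matrix $S^{-1}$ is a principal submatrix of $\Sigma^{-1}$ of codimension $m$. By interlacing, $S$ has at most $2m$ eigenvalues in $\mathcal J$. Include all of them among the $d$ deleted eigenvalues. Then $\Sigma''=\Sigma'\oplus S_-$ belongs to $\mathcal S$, and $\ell(\Sigma'')=\ell(\Sigma')$.

Apply Lemma 3 to $\Sigma''$, and transfer the result to $\bar{\mathbb P}_\Sigma$ by Proposition 1, where $\Delta\le K\eta$. Then let $\ell(\Sigma')$ increase to $\rho_\eta^2$; the function $\psi$ is continuous and increasing. If $\tilde P=Q$, coverage directly implies $\tilde\rho^2\ge\ell(\Sigma'')$, and this replaces Lemma 3. ∎

**Proof of Theorem 3.** (a) Let $R=(I-Q)\Sigma V$. Then $\|R\|_2^2=\operatorname{Tr}(M_2-M_1^2)$. Since $P$ commutes with $\Sigma$, we have $\|R\|_2\le2\Lambda\sqrt\ell$. The residual $R'$ of any feasible $\Sigma'$ thus satisfies $\|R'\|_2^2\lesssim\ell+\varepsilon_2$.

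As $\rho_\eta^2\le2m$, we may assume that $\ell+\varepsilon_2$ is small. We have
$$
\|Q\Sigma'Q-P\Sigma P\|\le2\Lambda\sqrt\ell+\eta\varepsilon_1 .
$$
By Weyl's inequality, each eigenvalue $a$ of $M_1(\Sigma')$ is at distance at least $g/2$ from the complement of $\mathcal J$. For the corresponding eigenvector $q$, we have $(\Sigma'-a)Vq=R'q$. Hence $\|(I-P(\Sigma'))Vq\|\le2\|R'q\|/g$. Summing the squares gives $\ell(\Sigma')\le8\|R'\|_2^2/g^2$, which is the upper bound.

Clearly $\rho_\eta^2\ge\ell$. Let $t=c\min(1,\varepsilon_2)$ with a small $c>0$. In the notation of Lemma 1, replace each pair $(\lambda_i,q_i)$ with $\lambda_i\in\mathcal J$ by the two pairs
$$
\big(\lambda_i/(1-t),\ \sqrt{1-t}\,q_i\big),\qquad\big(0,\ \sqrt t\,q_i\big).
$$
This preserves $M_0$ and $M_1$ and changes the other moments by $O(t)$. The new matrix is feasible, and its loss is $2m-(1-t)(2m-\ell)\ge2mt$.

(b) For a finite measure $\omega$ on $[0,1]$, let $F(\mu,\omega)$ be the maximum of $\int(\mu-x)^{-2}d\omega'$ over the measures $\omega'$ on $[0,1]$ with the same moments of orders $0,\dots,k-2$. The maximum is attained at a finitely supported measure. The function $F$ is homogeneous in $\omega$, and $\kappa_k=F(\mu,(\mu-x)^2\sigma)$.

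As a function of the moments, $F$ is concave, hence continuous in the interior of the moment cone. At a boundary point the representing measure is unique [18, Ch. II], so continuity there follows from weak compactness. Thus $F$ is uniformly continuous for bounded moments and $\mu\in[1+g,\Lambda]$.

For the upper bound, let $\nu'=(1-h')\delta_{\mu'}+h'\sigma'$ be the measure (3) of a feasible matrix. The integrals of a polynomial of degree at most $k$ with bounded coefficients against $\nu$ and $\nu'$ differ by $o(h)$. The polynomial $(\mu-x)^2$ shows that $h'=O(h)$. Then $\mu-x$ shows that $\mu'-\mu=O(h)$.

The atom at $\mu'$ therefore contributes $O(h^2)$ to the integral of $(\mu-x)^2x^j$. So the moments of $h'(\mu-x)^2\sigma'$ and $h(\mu-x)^2\sigma$ up to order $k-2$ differ by $o(h)$. Uniformly over the feasible matrices,
$$
h'\le F\big(\mu,h'(\mu-x)^2\sigma'\big)=h\kappa_k+o(h).
$$

For the lower bound, the first $k$ moments will be matched exactly. Write
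$$
\Sigma=\begin{pmatrix}a&r^\top\\ r&T+rr^\top/(a-1)\end{pmatrix}, \tag{11}
$$
where $a=\mu+O(h)$ and $\|r\|^2=O(h)$. The matrix $T-I$ is the Schur complement of $a-1>0$ in $\Sigma-I$, which has only one positive eigenvalue. Hence $T\preceq I$. Also $T\succeq(g-O(h))I\succeq0$.

Let $\omega$ be the spectral measure of $T$ at $r$. Since $(0,r)=(\Sigma-a)v$ and $\|\Sigma-a\oplus T\|=O(\sqrt h)$,
$$
\int x^jd\omega=\int(x-a)^2x^jd\nu+o(h)=h\int(\mu-x)^2x^jd\sigma+o(h).
$$
Thus $F(\mu,\omega)=h\kappa_k+o(h)$.

Take a finitely supported maximizer $\omega'$. Realize it by a diagonal matrix $T'$ and a vector $r'$, and define $\Sigma'$ by (11) with the same $a$. Schur complements show that $\Sigma'\succeq0$ and that it has exactly one eigenvalue $\mu'>1$. The eigenvector is proportional to
$$
\Big(1,\ \big(\mu'-T'-r'r'^\top/(a-1)\big)^{-1}r'\Big).
$$
Consequently $\mu'=a+O(\|r'\|^2)\le\Lambda$, and
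$$
\ell(\Sigma')=\big(2+O(\|r'\|^2)\big)\int(a-x)^{-2}d\omega'. \tag{12}
$$
This equals $(\kappa_k+o(1))\ell$.

The moments $M_1,\dots,M_k$ of (11) depend only on $a$ and the moments of $\omega$ up to order $k-2$. So they coincide for $\Sigma$ and $\Sigma'$. For $k<i\le K$, both $i$th moments equal $a^i+O(h)$, and $h=o(\varepsilon_i)$. Hence $\Sigma'$ is feasible for large $n$. ∎

**Proof of Theorem 4.** Take any sequence in $\mathcal S$. Put $a=\mathbb Ey_1^2$, $r=\mathbb Ey_1Z_1$, $\Sigma_\perp=\mathbb EZ_1Z_1^\top$, and $\tau^2=2a^2\operatorname{Tr}\Sigma_\perp^2/n^2$. The vectors $\xi_i=y_iZ_i-r$ have covariance $\Psi=a\Sigma_\perp+rr^\top$, which is bounded in norm. Hence
$$
\hat U-\|r\|^2=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle+O_{\mathbb P}(n^{-1/2}).
$$
The first term has variance $2\operatorname{Tr}\Psi^2/(n(n-1))$, and $\operatorname{Tr}\Psi^2=a^2\operatorname{Tr}\Sigma_\perp^2+O(1)$.

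Along a subsequence, either $n\tau^2$ is bounded or it tends to infinity. In the first case, $\hat U-\|r\|^2=o_{\mathbb P}(e_n)$. In the second we use Hall's theorem [22], by which the standardized sum is asymptotically normal if
$$
\operatorname{Tr}\Psi^4+n^{-1}\mathbb E\langle\xi_1,\xi_2\rangle^4=o\big((\operatorname{Tr}\Psi^2)^2\big).
$$
This holds because $\|\Psi\|$ is bounded, $\operatorname{Tr}\Psi^2\to\infty$, and the moments of Gaussian polynomials of a fixed degree are equivalent. The same equivalence gives $\hat\tau/\tau\to1$ in probability.

In both cases, $\|r\|^2\le\hat U+z_\alpha\hat\tau+e_n$ and $a\ge\hat a-e_n$ with probability at least $1-\alpha-o(1)$. For $a>1$, the residual bound gives $\ell(\Sigma)\le2\|r\|^2/(a-1)^2$. This proves asymptotic honesty.

Under the additional assumptions, $a-\mu\to0$, $\tau\sim w_n(\mu-1)^2/2\asymp\varepsilon_2$, and $\|r\|^2+e_n=o(\tau)$. So $\check\rho^2/w_n$ converges in law to $(\mathcal N(0,1)+z_\alpha)_+$, which gives the stated limit.

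For the lower bound, choose $K$ with $K/(K-1)\le\gamma$. Keep $A=a$ and $S$ from the decomposition (7) of $\Sigma$, and let $\Sigma_\beta$ be the matrix (7) with a variable $\beta$. Apply Proposition 1 to each of $\Sigma$ and $\Sigma_0$, with $\Sigma'=a\oplus0$. Since $M_1(\Sigma)=a$ and $M_k(\Sigma)=a^k+o(\varepsilon_2)$, we get $\operatorname{TV}(\bar{\mathbb P}_\Sigma,\bar{\mathbb P}_{\Sigma_0})\to0$.

Fix $x'>x$. As is usual in minimax testing [23], take a Gaussian prior:
$$
\beta\sim\mathcal N(0,tS^2),\qquad t=\frac{x'\tau}{a^2\operatorname{Tr}S^2}.
$$
Outside a set of vanishing prior probability, $\|a\beta\|^2=(x'+o(1))\tau$. For such $\beta$, the spectrum of $\Sigma_\beta$ lies in $[g/2,2\Lambda]$.

Let $\Sigma'$ be the $2\times2$ matrix (11) with $T=1$ and $r=\|a\beta\|$, padded with one zero. It has the same $M_1$ and $M_2$ as $\Sigma_\beta$. The higher moments differ by $O(\varepsilon_2)=o(\varepsilon_3)$. By (12), $\ell(\Sigma')=(x'+o(1))w_n$. We apply Proposition 1 and Lemma 3 as in the proof of Theorem 2. They show that the event $\mathcal E=\{\tilde\rho^2\ge xw_n\}$ has probability at least $1-\alpha-o(1)$ under the prior mixture of the laws $\bar{\mathbb P}_{\Sigma_\beta}$.

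Before the rotation, the likelihood ratio of this mixture to $\Sigma_0$ is that of $\mathcal N(0,S+t\|Y\|^2S^2)$ to $\mathcal N(0,S)$, evaluated at $Z^\top Y/\|Y\|$. The eigenvalues $\theta_i$ of $t\|Y\|^2S$ are $O_{\mathbb P}(p^{-1/2})$ uniformly in $i$, and $\frac12\sum_i\theta_i^2\to x'^2$ in probability. By Lyapunov's theorem, the log-likelihood ratio tends to $\mathcal N(-x'^2/2,x'^2)$ under $\Sigma_0$.

The rotation is the same randomization under both laws. The Neyman–Pearson lemma therefore gives
$$
\bar{\mathbb P}_{\Sigma_0}(\mathcal E)\ge\Phi(z_\alpha-x')-o(1).
$$
It remains to let $x'\downarrow x$. ∎

We close with remarks on the comparison of measures used above. Proposition 1 does not involve projectors, so it also applies to other functionals $V^\top f(\Sigma)V$. Its scales cannot be improved: if two values of $M_k$ differ by much more than $\varepsilon_k$, the invariant statistic $\hat M_k$ separates the two laws. The proposition also allows $\Sigma''$ to carry an extra eigenvalue anywhere in $[0,\Lambda]$. Hence the number of eigenvalues in $\mathcal J$ cannot be learned from the data in this regime and has to be assumed.

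Some cases remain open. For $m>1$, and at the critical scales $\ell\asymp\varepsilon_k$, Theorems 1 and 2 match only up to the constant $\eta$ in (1). The converse is not proved for $p=n^{1+o(1)}$.
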